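# Ordinal Pattern Dependence under Long-Range Dependence: A Proof by Block Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nüßgen and Schnurr (2021) showed that the frequency of coincident ordinal patterns in two time series with long-range dependent Gaussian increments has a limit of Rosenblatt type. We give a short proof of this theorem and of the general theorem on functionals of Hermite rank two behind it. The sample is cut into a fixed number of blocks. A second moment computation shows that the statistic is close to a quadratic polynomial in the block means, and these means converge because they are Gaussian. No earlier non-central limit theorem, Hermite expansion or spectral measure of the data is used. The argument also yields the normalizing constant and corrects its value.

**Highlights**

- The non-central limit theorem is reduced to the convergence of finitely many Gaussian vectors.
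- One argument covers all pattern lengths, and pure as well as mixed dependence.
- The functional need not have any continuity property.

*Keywords:* ordinal patterns, long-range dependence, Rosenblatt distribution, limit theorems

## 1. Introduction

An ordinal pattern records how the entries of a data window are ranked and discards their sizes. Bandt and Pompe (2002) used these patterns to measure the complexity of a time series. Their frequencies in Gaussian models with long memory were studied by Sinn and Keller (2011) and Betken et al. (2021). Schnurr (2014) proposed comparing two series by counting the windows in which their patterns agree. Limit theorems for this count are due to Schnurr and Dehling (2017) under short-range dependence and to Nüßgen and Schnurr (2021) under long-range dependence. We refer to the last paper as NS. Our subject is its non-central limit theorem, that is, Theorem 3.5 together with the underlying Theorem 2.3 and Corollary 2.4.

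The proof in NS expands the functional in multivariate Hermite polynomials and rewrites the leading term through sample cross-covariances. It then removes the lags and the components with weaker memory, and finally applies Theorem 6 of Arcones (1994). The main difficulty lies in that theorem. Major (2019) found its original proof incomplete and supplied one along the lines of Dobrushin and Major (1979). His proof requires vague convergence of rescaled matrix-valued spectral measures and a limit theorem for multiple integrals with varying random measures. The recent Hilbert space version of Düker et al. (2026) assumes spectral densities that are diagonal in a common basis, which NS do not assume. For squares of a scalar sequence there is also the classical method of Rosenblatt (1961) and Taqqu (1975), which determines the limits of all cumulants.

Our proof needs only second moments. Several of its ingredients are known:

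- Discarding everything but the quadratic part is the reduction principle of Taqqu (1975).
- Lemma A.1 is a form of Lemma 1 in Arcones (1994) without an explicit constant. We prove it by differentiating the normal density in the correlations, a device familiar from Plackett (1954).
- The Cauchy sequence argument in Lemma A.2 is the one that Nourdin et al. (2010, Section 2) give for fractional Brownian motion, moved to the frequency domain.
- Approximating the renormalized square of a Gaussian field by that of a smoothed field is a standard idea; see Dobrushin (1979), Pipiras and Taqqu (2010) and Xu (2018).

The point of the present article is that block averaging, applied to the observed series itself, replaces the theorem of Arcones and Major and makes a separate treatment of lags and weaker components unnecessary.

Section 2 fixes the setting and states the general limit theorem. Section 3 applies it to ordinal pattern dependence, and Section 4 concludes. The general theorem is proved in Appendices A and B.

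## 2. Mathematical framework

Let $Y_j=(Y_j^{(1)},\dots,Y_j^{(d)})^\top$, $j\in\mathbb Z$, be a centered stationary Gaussian sequence, and put $r^{(a,b)}(k)=\mathbb E\,Y_0^{(a)}Y_k^{(b)}$. We assume that, as $k\to\infty$,

$$
k^{1-d_a-d_b}\,r^{(a,b)}(k)\longrightarrow L_{a,b}\quad(1\le a,b\le d),\qquad d^*:=\max_a d_a\in\left(\tfrac14,\tfrac12\right),\tag{1}
$$

where $L=(L_{a,b})$ is symmetric and positive definite. Let $P^*=\{a: d_a=d^*\}$. The parameters below $d^*$ are unrestricted, so (1) contains both the pure and the mixed case of NS.

Fix $h\in\mathbb N$ and form the windows

$$
Y_{j,h}=\big(Y_j^{(1)},\dots,Y_{j+h-1}^{(1)},\ \dots,\ Y_j^{(d)},\dots,Y_{j+h-1}^{(d)}\big)^\top\in\mathbb R^{dh}.
$$

Write $R(k)=\mathbb E\,Y_{0,h}Y_{k,h}^\top$ and $\Sigma=R(0)$. As in NS, whose statements involve $\Sigma^{-1}$, the matrix $\Sigma$ is taken to be invertible.

Let $J$ be the $dh\times d$ matrix whose $a$-th column is the indicator vector of $\{(a-1)h+1,\dots,ah\}$ if $a\in P^*$, and zero otherwise. With $D=1-2d^*\in(0,\frac12)$ we have

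$$
|k|^D R(k)\longrightarrow \Lambda:=JLJ^\top\qquad(|k|\to\infty).\tag{2}
$$

Indeed, each entry of block $(a,b)$ of $R(k)$ has the form $r^{(a,b)}(k+l)$ with $|l|<h$. After multiplication by $k^D$ it tends, as $k\to+\infty$, to $L_{a,b}$ if $a,b\in P^*$ and to $0$ otherwise. For $k\to-\infty$ use $R(-k)=R(k)^\top$ and $\Lambda=\Lambda^\top$. The proof will use (1) only through (2).

We next describe the limit. Let $\tilde B$ consist of $d$ independent Hermitian-Gaussian random measures with Lebesgue control measure, and let $\tilde B_L=L^{1/2}\tilde B$. A function $u$ is called Hermitian if $u(-\lambda)=\overline{u(\lambda)}$. For Hermitian $u\in L^2(\mathbb R)$ and $w\in L^2(\mathbb R^2)$, consider the Wiener–Itô integrals

$$
I_1(u)=\int_{\mathbb R}u(\lambda)\,\tilde B_L(\mathrm d\lambda)\in\mathbb R^d,\qquad
I_2(w)=\int_{\mathbb R^2}''w(\lambda_1,\lambda_2)\,\tilde B_L(\mathrm d\lambda_1)\tilde B_L(\mathrm d\lambda_2)^\top\in\mathbb R^{d\times d},
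$$

where the diagonals are omitted in the second integral. We need only their basic properties (see Major, 2014, or Pipiras and Taqqu, 2017, Appendix B).

**(I1)** The vectors $I_1(u)$ are centered and jointly Gaussian, with $\mathbb E\,I_1(u)I_1(v)^\top=\langle u,v\rangle L$.

**(I2)** The map $I_2$ is real-linear and continuous in mean square, and $I_2(u\otimes u)=I_1(u)I_1(u)^\top-\|u\|^2L$.

Define

$$
\psi(\lambda_1,\lambda_2)=\frac{e^{i(\lambda_1+\lambda_2)}-1}{i(\lambda_1+\lambda_2)}\,|\lambda_1\lambda_2|^{-d^*}
$$

and the constants

$$
C_2=\frac1{2d^*(4d^*-1)},\qquad \gamma=2\,\Gamma(1-2d^*)\sin(\pi d^*),\qquad K=\frac1{2\gamma\sqrt{C_2}}.
$$

Lemma A.2 shows that $\psi\in L^2(\mathbb R^2)$. The matrix-valued Rosenblatt variable is

$$
Z=\big(Z^{(a,b)}\big)_{a,b}=K\,I_2(\psi).
$$

**Theorem 2.1.** *Assume (1). Let $f:\mathbb R^{dh}\to\mathbb R$ be measurable with $\mathbb Ef(Y_{1,h})^2<\infty$. Suppose that its Hermite rank is at least two, that is, $\mathbb E[f(Y_{1,h})Y_{1,h}]=0$. Put*

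$$
C=\mathbb E\big[(f(Y_{1,h})-\mathbb Ef(Y_{1,h}))\,Y_{1,h}Y_{1,h}^\top\big],\qquad A=\Sigma^{-1}C\Sigma^{-1},
$$

*and let $\tilde\alpha^{(a,b)}$ be the sum of the entries in the $h\times h$ block $(a,b)$ of $A$. Then*

$$
n^{-2d^*}C_2^{-1/2}\sum_{j=1}^n\big(f(Y_{j,h})-\mathbb Ef(Y_{j,h})\big)\xrightarrow{\ \mathcal D\ }\sum_{a,b\in P^*}\tilde\alpha^{(a,b)}Z^{(a,b)}.\tag{3}
$$

This contains Theorem 2.3 and Corollary 2.4 of NS, without their requirement that $f$ be continuous almost everywhere. The proof is in Appendix B.

For $v\in\mathbb R^d\setminus\{0\}$, the scalar random measure $v^\top\tilde B_L/\sqrt{v^\top Lv}$ has Lebesgue control measure. Hence

$$
Z_v:=\sqrt2\;\frac{v^\top Zv}{v^\top Lv}
$$

is a Rosenblatt variable. We check after Lemma A.2 that

$$
\operatorname{Cov}(Z_u,Z_v)=\frac{(u^\top Lv)^2}{(u^\top Lu)(v^\top Lv)}.\tag{4}
$$

In particular, $Z_v$ is standard, meaning that it has variance one.

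**Remark 2.1.** The statement in NS contains normalizing constants $K_{a,b}$ without giving their values. Theorem 2.1 shows that it holds with $K_{a,b}=K$. The technical appendix in the arXiv source of NS lists instead $K_{a,a}=\sqrt2K$ and $K_{a,b}=2K$ for $a\ne b$. These values have to be corrected.

For example, take $d=h=1$, $\Sigma=1$ and $f(y)=y^2$, so that $\tilde\alpha^{(1,1)}=2$. Since $\operatorname{Cov}(Y_0^2,Y_k^2)=2r^{(1,1)}(k)^2$, the variance of the left side of (3) tends to $2L_{1,1}^2$. By (4), this is also the variance of the right side. With $\sqrt2K$ in place of $K$ the limit would have variance $4L_{1,1}^2$, contradicting Fatou's lemma.

## 3. Ordinal pattern dependence

**Definition 3.1.** The ordinal pattern $\Pi(x_0,\dots,x_h)$ is the permutation $(\pi_0,\dots,\pi_h)$ of $(0,\dots,h)$ for which $x_{\pi_0}\ge\dots\ge x_{\pi_h}$. Indices of equal values are listed in increasing order.

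Let $X^{(1)}$ and $X^{(2)}$ be time series with increments $Y_j^{(a)}=X_j^{(a)}-X_{j-1}^{(a)}$. We impose the following condition.

**(L)** The sequence $(Y_j)$ satisfies the assumptions of Section 2 with $d=2$.

Adding a constant to a window does not change its pattern. For $x,y\in\mathbb R^h$ we therefore set

$$
\tilde\Pi(x)=\Pi(0,x_1,x_1+x_2,\dots,x_1+\dots+x_h),\qquad f(x,y)=\mathbf 1_{\{\tilde\Pi(x)=\tilde\Pi(y)\}}.\tag{5}
$$

The probability of coincident patterns and its estimator are

$$
p=\mathbb Ef(Y_{1,h}),\qquad \hat p_n=\frac1{n-h}\sum_{j=1}^{n-h}f(Y_{j,h}).
$$

Ordinal pattern dependence compares $p$ with the value it would have for independent series. To apply Theorem 2.1 to $\hat p_n$, a lower bound on the Hermite rank is enough.

**Lemma 3.2.** *The function $f$ in (5) satisfies $\mathbb E[f(Y_{1,h})Y_{1,h}]=0$.*

*Proof.* Outside finitely many hyperplanes there are no ties, and then

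$$
f(x,y)=1\iff (x_k+\dots+x_l)(y_k+\dots+y_l)>0\ \text{ for all }1\le k\le l\le h.\tag{6}
$$

Thus $f$ is even almost everywhere. The vector $Y_{1,h}$ has an even density, and the claim follows. $\square$

### 3.1. Limit theorem for the estimator of $p$

**Theorem 3.3** (Theorem 3.5 of NS). *Under (L),*

$$
n^{1-2d^*}C_2^{-1/2}(\hat p_n-p)\xrightarrow{\ \mathcal D\ }\sum_{a,b\in P^*}\tilde\alpha^{(a,b)}Z^{(a,b)},
$$

*where the weights are those of Theorem 2.1 for the function (5).*

*Proof.* The function $f$ is bounded and measurable. By Lemma 3.2, Theorem 2.1 applies with $n-h$ summands, and $n/(n-h)\to1$. $\square$

The representation by two standard Rosenblatt variables in Theorem 3.6 of NS also follows. It acquires a factor $1/\sqrt2$, in line with Remark 2.1.

**Corollary 3.4.** *Assume (L), $d_1=d_2$, and $r^{(1,1)}(l)=r^{(2,2)}(l)$ for $0\le l<h$. Put $L_\pm=\frac12(L_{1,1}+L_{2,2})\pm L_{1,2}$. Then the limit in Theorem 3.3 equals*

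$$
\frac1{\sqrt2}\Big[\big(\tilde\alpha^{(1,1)}-\tilde\alpha^{(1,2)}\big)L_-\,Z^*+\big(\tilde\alpha^{(1,1)}+\tilde\alpha^{(1,2)}\big)L_+\,Z^{**}\Big],
$$

*where $Z^*$ and $Z^{**}$ are standard Rosenblatt variables with covariance $(L_{2,2}-L_{1,1})^2/(4L_-L_+)$.*

*Proof.* Let $T$ be the matrix that reverses the order of the $2h$ coordinates. The diagonal blocks of $\Sigma$ are equal symmetric Toeplitz matrices, and

$$
\mathbb E\,Y^{(2)}_{h+1-k}Y^{(1)}_{h+1-l}=r^{(1,2)}(l-k)=\mathbb E\,Y_k^{(1)}Y_l^{(2)}.
$$

Hence $T\Sigma T=\Sigma$. By (6), $f\circ T=f$ almost everywhere. It follows that $TCT=C$ and $TAT=A$, so $\tilde\alpha^{(1,1)}=\tilde\alpha^{(2,2)}$. Since $A$ is symmetric, we obtain

$$
\big(\tilde\alpha^{(a,b)}\big)_{a,b}=\big(\tilde\alpha^{(1,1)}-\tilde\alpha^{(1,2)}\big)uu^\top+\big(\tilde\alpha^{(1,1)}+\tilde\alpha^{(1,2)}\big)vv^\top
$$

with $u=(-1,1)^\top/\sqrt2$ and $v=(1,1)^\top/\sqrt2$. Here $u^\top Lu=L_-$, $v^\top Lv=L_+$ and $u^\top Lv=\frac12(L_{2,2}-L_{1,1})$. Take $Z^*=Z_u$ and $Z^{**}=Z_v$, and use (4). $\square$

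## 4. Conclusion and outlook

The non-central limit of $\hat p_n$ rests on two facts. Agreement of patterns is an even function of the increments, and the rescaled covariances of the windows converge in $L^2$ to $|s-t|^{-D}\Lambda$. Lags and weaker components affect only the constant matrix $\Lambda$. The condition $d^*>\frac14$ says exactly that $|s-t|^{-D}$ is square integrable on the unit square. The Gaussian limit for $d^*<\frac14$ is a separate result, which NS obtain directly from Theorem 4 of Arcones (1994), and we have not revisited it. It would be natural to use block averages also for higher Hermite ranks and for rates of convergence.

## Appendix A. Preliminary results

Matrices carry the operator norm. The letter $c$ denotes constants that may change from line to line.

**Lemma A.1.** *Let $W\sim\mathcal N(0,\Sigma)$. Suppose that $g(W)$ is square integrable and orthogonal to all polynomials in $W$ of degree at most two. Then there is a constant $c$ such that, for all jointly Gaussian $U,V\sim\mathcal N(0,\Sigma)$,*

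$$
|\mathbb E\,g(U)g(V)|\le c\,\|R\|^3,\qquad\text{where } R=\mathbb E\,UV^\top .
$$

*Proof.* After a linear change of variables we may assume that $\Sigma$ is the identity. For $\|R\|\ge\frac12$ the bound follows from the Cauchy–Schwarz inequality.

For $\|R\|<\frac12$ the covariance matrix of $(U,V)$ has its eigenvalues in $[\frac12,\frac32]$. The joint density therefore satisfies $\varphi_R(x,y)\le c\,e^{-(|x|^2+|y|^2)/3}$. Moreover, $\log\varphi_R$ is a quadratic polynomial in $(x,y)$ whose coefficients are smooth in $R$ for $\|R\|<1$. So a derivative of $\varphi_R$ of order $k$ in the entries of $R$ equals $\varphi_R$ times a polynomial in $(x,y)$ of degree at most $2k$, with coefficients bounded on $\|R\|\le\frac12$.

By Cauchy–Schwarz, $\int|g(x)|\,|x|^le^{-|x|^2/3}\,\mathrm dx<\infty$ for every $l\ge0$. We may therefore differentiate

$$
F(R)=\iint g(x)g(y)\varphi_R(x,y)\,\mathrm dx\,\mathrm dy
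$$

under the integral sign, and its third derivatives are bounded on $\|R\|<\frac12$.

At $R=0$ the density factorizes. A monomial of degree at most four in $(x,y)$ has degree at most two in $x$ or in $y$, so its integral against $g(x)g(y)\varphi_0(x,y)$ is zero. Hence $F$ and its first and second derivatives vanish at $0$, and Taylor's theorem gives the bound. $\square$

We now introduce block averages. For $M\in\mathbb N$, divide $(0,1]$ into the blocks $(\frac{l-1}M,\frac lM]$, $1\le l\le M$. Let $P_M$ replace a function by its mean on each block, and let $P_\infty$ be the identity. For a scalar or matrix-valued kernel $\rho(s,t)$, write $\rho_{M,N}$ for the result of applying $P_M$ in $s$ and $P_N$ in $t$.

The maps $\rho\mapsto\rho_{M,N}$ are contractions of $L^2((0,1]^2)$. As $\min(M,N)\to\infty$ we have $\rho_{M,N}\to\rho$ in $L^2$. This is clear for uniformly continuous $\rho$ and follows in general by density. The kernel

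$$
\kappa(s,t)=|s-t|^{-D}
$$

satisfies $\iint\kappa^2=2/((1-2D)(2-2D))=C_2$. Consequently, for $M,N\in\mathbb N\cup\{\infty\}$,

$$
\sigma_{M,N}:=\iint\kappa_{M,N}^2\longrightarrow C_2\qquad(\min(M,N)\to\infty).\tag{7}
$$

**Lemma A.2.** *We have $\psi\in L^2(\mathbb R^2)$. For each $M\in\mathbb N$ there is a centered Gaussian process $G_M$ on $(0,1]$ with values in $\mathbb R^d$, constant on each of the $M$ blocks, such that $\mathbb E\,G_M(s)G_M(t)^\top=\kappa_{M,M}(s,t)L$ and*

$$
\int_0^1\big(G_M(t)G_M(t)^\top-\mathbb E\,G_M(t)G_M(t)^\top\big)\,\mathrm dt\longrightarrow\gamma^{-1}I_2(\psi)\tag{8}
$$

*in mean square as $M\to\infty$.*

*Proof.* For an interval $\Delta\subset(0,1]$ put $e_\Delta(\lambda)=\int_\Delta e^{i\lambda s}\,\mathrm ds$. We use the classical identity

$$
\int_{\mathbb R}e_\Delta(\lambda)\overline{e_{\Delta'}(\lambda)}\,|\lambda|^{-2d^*}\mathrm d\lambda=\gamma\int_\Delta\int_{\Delta'}\kappa(s,t)\,\mathrm dt\,\mathrm ds.\tag{9}
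$$

To verify it, recall that $\int_0^\infty(1-\cos x)\,x^{-2-2d^*}\mathrm dx=\gamma/(4d^*(1+2d^*))$. If $\Delta=\Delta'$ has length $\ell$, both sides of (9) therefore equal $\gamma\ell^{1+2d^*}/(d^*(1+2d^*))$. Both sides are real symmetric bilinear forms in the indicators of the intervals. Polarization gives (9) for two intervals starting at $0$, and linearity gives the general case.

For finite $M$ define the Hermitian, square integrable functions

$$
u_{M,t}(\lambda)=\gamma^{-1/2}|\lambda|^{-d^*}\,(P_Me^{i\lambda\,\cdot})(t).
$$

By (9), $\langle u_{M,s},u_{N,t}\rangle=\kappa_{M,N}(s,t)$. By (I1), the process $G_M(t)=I_1(u_{M,t})$ has the required covariance. By (I2), the left side of (8) equals $I_2(\psi_M)$, where

$$
\psi_M=\int_0^1u_{M,t}\otimes u_{M,t}\,\mathrm dt
$$

is a finite sum.

Now $\langle\psi_M,\psi_N\rangle=\sigma_{M,N}$, so (7) shows that $(\psi_M)$ is a Cauchy sequence in $L^2(\mathbb R^2)$. For fixed $\lambda$, the function $P_Me^{i\lambda\,\cdot}$ converges uniformly to $e^{i\lambda\,\cdot}$. Hence, almost everywhere,

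$$
\psi_M(\lambda_1,\lambda_2)\longrightarrow\gamma^{-1}|\lambda_1\lambda_2|^{-d^*}\int_0^1e^{i(\lambda_1+\lambda_2)t}\,\mathrm dt=\gamma^{-1}\psi(\lambda_1,\lambda_2).
$$

So the $L^2$ limit is $\gamma^{-1}\psi$, and the continuity of $I_2$ gives (8). $\square$

We also use Isserlis' formula. If $U,V$ are centered and jointly Gaussian with $R=\mathbb E\,UV^\top$, and $B,B'$ are symmetric matrices, then

$$
\operatorname{Cov}(U^\top BU,\,V^\top B'V)=2\operatorname{tr}(BRB'R^\top).\tag{10}
$$

For $u,v\in\mathbb R^d$, (8) and (10) show that $u^\top I_2(\psi)u$ and $v^\top I_2(\psi)v$ have covariance

$$
2\gamma^2(u^\top Lv)^2\lim_{M\to\infty}\sigma_{M,M}=2\gamma^2C_2\,(u^\top Lv)^2 .
$$

This proves (4).

## Appendix B. Proof of Theorem 2.1

We may assume $\mathbb Ef(Y_{1,h})=0$. Put

$$
S_n=n^{D-1}\sum_{j=1}^nf(Y_{j,h}),\qquad S=\frac1{2\gamma}\sum_{a,b\in P^*}\tilde\alpha^{(a,b)}I_2(\psi)_{a,b}.
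$$

Assertion (3) says that $S_n\to S$ in distribution.

Consider the step process $\xi_n(t)=n^{D/2}Y_{\lceil nt\rceil,h}$ on $(0,1]$. Its covariance kernel is

$$
\rho^{(n)}(s,t)=n^DR(k_n),\qquad k_n=k_n(s,t)=\lceil nt\rceil-\lceil ns\rceil .
$$

We have $|k_n-n(t-s)|<1$, and (2) implies $\|R(k)\|\le c(1+|k|)^{-D}$. Hence $\|\rho^{(n)}\|\le c\kappa$. Also by (2), $\rho^{(n)}\to\kappa\Lambda$ pointwise for $s\neq t$. Dominated convergence yields

$$
\rho^{(n)}\longrightarrow\kappa\Lambda\quad\text{in }L^2((0,1]^2).\tag{11}
$$

For a centered Gaussian vector $U$ and a centered Gaussian step process $\xi$, both with values in $\mathbb R^{dh}$, define

$$
q(U)=\tfrac12\big(U^\top AU-\mathbb E\,U^\top AU\big),\qquad Q(\xi)=\int_0^1q(\xi(t))\,\mathrm dt .
$$

By (10), for jointly Gaussian $U$ and $V$,

$$
\mathbb E\,q(U)q(V)=\Phi(\mathbb E\,UV^\top),\qquad\text{where }\Phi(R)=\tfrac12\operatorname{tr}(ARAR^\top).\tag{12}
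$$

*Step 1: replacing $f$ by a quadratic form.* Let $W=Y_{1,h}$. Both $f(W)$ and $q(W)$ are orthogonal to constants and to linear functions of $W$. For every symmetric matrix $B$, (10) and $\Sigma A\Sigma=C$ give

$$
\mathbb E\big[q(W)\,W^\top BW\big]=\operatorname{tr}(A\Sigma B\Sigma)=\operatorname{tr}(CB)=\mathbb E\big[f(W)\,W^\top BW\big].
$$

So Lemma A.1 applies to $g(W)=f(W)-q(W)$. Since $S_n-Q(\xi_n)=n^D\int_0^1g(Y_{\lceil nt\rceil,h})\,\mathrm dt$, we obtain

$$
\mathbb E\big(S_n-Q(\xi_n)\big)^2\le c\iint n^{2D}\|R(k_n)\|^3\le c\iint\kappa^2\,\|R(k_n)\|\longrightarrow0 .
$$

The convergence holds because $\|R(k_n)\|$ is bounded and tends to zero for $s\ne t$.

*Step 2: replacing the sample by its block means.* Let $M,N\in\mathbb N\cup\{\infty\}$. The cross-covariance kernel of $P_M\xi_n$ and $P_N\xi_n$ is $\rho^{(n)}_{M,N}$. By (11), it converges in $L^2$ to $\kappa_{M,N}\Lambda$. As $\Phi$ is a quadratic form, (12) gives

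$$
\mathbb E\,Q(P_M\xi_n)Q(P_N\xi_n)=\iint\Phi\big(\rho^{(n)}_{M,N}\big)\longrightarrow\Phi(\Lambda)\,\sigma_{M,N}\qquad(n\to\infty).
$$

Expanding the square, we find for finite $M$ that

$$
\lim_{n\to\infty}\mathbb E\big(Q(\xi_n)-Q(P_M\xi_n)\big)^2=\Phi(\Lambda)\big(C_2-2\sigma_{\infty,M}+\sigma_{M,M}\big)=:\varepsilon_M^2,
$$

with $\varepsilon_M\ge0$. By (7), $\varepsilon_M\to0$ as $M\to\infty$.

*Step 3: passing to the limit.* Fix $M\in\mathbb N$. The process $P_M\xi_n$ consists of $M$ centered, jointly Gaussian vectors. Their covariances are the finitely many values of $\rho^{(n)}_{M,M}$. These converge to the values of $\kappa_{M,M}\Lambda$, which is the covariance kernel of $JG_M$. Thus the $M$ vectors converge jointly in distribution, and the centering constants in $Q$ converge too. By the continuous mapping theorem,

$$
Q(P_M\xi_n)\xrightarrow{\ \mathcal D\ }Q(JG_M)\qquad(n\to\infty).
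$$

The matrix $J^\top AJ$ has entries $\tilde\alpha^{(a,b)}$ for $a,b\in P^*$ and is zero elsewhere. Hence (8) shows that $Q(JG_M)\to S$ in mean square as $M\to\infty$.

Combining the three steps with $|e^{ix}-e^{iy}|\le|x-y|$, we obtain for every $\theta\in\mathbb R$ and every $M\in\mathbb N$

$$
\limsup_{n\to\infty}\big|\mathbb Ee^{i\theta S_n}-\mathbb Ee^{i\theta S}\big|\le|\theta|\,\big(\varepsilon_M+\mathbb E|Q(JG_M)-S|\big).
$$

The right side tends to zero as $M\to\infty$. Therefore $S_n\to S$ in distribution. $\square$

## References

Arcones, M.A., 1994. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. Ann. Probab. 22, 2242–2274.

Bandt, C., Pompe, B., 2002. Permutation entropy: a natural complexity measure for time series. Phys. Rev. Lett. 88, 174102.

Betken, A., Buchsteiner, J., Dehling, H., Münker, I., Schnurr, A., Woerner, J.H.C., 2021. Ordinal patterns in long-range dependent time series. Scand. J. Stat. 48, 969–1000.

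Dobrushin, R.L., 1979. Gaussian and their subordinated self-similar random generalized fields. Ann. Probab. 7, 1–28.

Dobrushin, R.L., Major, P., 1979. Non-central limit theorems for non-linear functionals of Gaussian fields. Z. Wahrsch. Verw. Gebiete 50, 27–52.

Düker, M.-C., Ruiz-Medina, M.D., Zoubouloglou, P., 2026. A Dobrushin–Major–Taqqu theorem for Hilbert space-valued random variables. arXiv:2611.06011.

Major, P., 2014. Multiple Wiener–Itô Integrals, 2nd ed. Lecture Notes in Mathematics 849, Springer.

Major, P., 2019. Non-central limit theorem for non-linear functionals of vector valued Gaussian stationary random fields. arXiv:1901.04086.

Nourdin, I., Nualart, D., Tudor, C.A., 2010. Central and non-central limit theorems for weighted power variations of fractional Brownian motion. Ann. Inst. H. Poincaré Probab. Statist. 46, 1055–1079.

Nüßgen, I., Schnurr, A., 2021. Ordinal pattern dependence in the context of long-range dependence. arXiv:2105.00724.

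Pipiras, V., Taqqu, M.S., 2010. Regularization and integral representations of Hermite processes. Statist. Probab. Lett. 80, 2014–2023.

Pipiras, V., Taqqu, M.S., 2017. Long-Range Dependence and Self-Similarity. Cambridge University Press.

Plackett, R.L., 1954. A reduction formula for normal multivariate integrals. Biometrika 41, 351–360.

Rosenblatt, M., 1961. Independence and dependence. Proc. Fourth Berkeley Symp. Math. Statist. Probab., Vol. 2, 431–443.

Schnurr, A., 2014. An ordinal pattern approach to detect and to model leverage effects and dependence structures between financial time series. Statist. Papers 55, 919–931.

Schnurr, A., Dehling, H., 2017. Testing for structural breaks via ordinal pattern dependence. J. Amer. Statist. Assoc. 112, 706–720.

Sinn, M., Keller, K., 2011. Estimation of ordinal pattern probabilities in Gaussian processes with stationary increments. Comput. Statist. Data Anal. 55, 1781–1790.

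Taqqu, M.S., 1975. Weak convergence to fractional Brownian motion and to the Rosenblatt process. Z. Wahrsch. Verw. Gebiete 31, 287–302.

Xu, W., 2018. Sharp convergence of nonlinear functionals of a class of Gaussian random fields. arXiv:1810.03850.
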